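# The Fuel Price of Causality in Event-Triggered Spacecraft Hovering

Claude

*Autonomous unpublished manuscript*

## Abstract

A spacecraft that must stay near its target under unknown disturbances may spend much more fuel than a planner who knows them in advance. This paper determines how much more, up to constant factors. We consider discrete-time linear plants with spectral radius one and saturated inputs, controllable from both the input and the disturbance, started at the origin, and subject to a sufficiently small disturbance bound. The planner keeps the state in a symmetric convex body. A deterministic causal controller may use that body enlarged by a factor $\kappa$.

Let $m$ be the size of the largest Jordan block on the unit circle, and let $2L-1<\kappa<2L+1$ for an integer $L\ge1$. We prove that the best worst-case fuel ratio over $N$ steps is $\Theta(N^{(m-1)/L})$. The Hill–Clohessy–Wiltshire (HCW) model, sampled more than twice per orbit, has $m=2$, so no fixed enlargement gives a bounded ratio. For this model and every noninteger $\kappa>1$, we also solve the long-mission problem: if the planner needs at most $\nu<1$ units of fuel per step, the best causal guarantee is $\Theta(\nu^{1-1/\lceil\kappa\rceil})$ per step. Both rates are attained by a cascade of event triggers.

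## Nomenclature

| Symbol | Meaning |
|---|---|
| $N$ | number of sampling periods |
| $\bar u,\ \lambda$ | saturation level, disturbance bound |
| $F,\ F^*$ | fuel used, least fuel with known disturbances |
| $\kappa$ | enlargement of the hovering region |
| $m$ | size of the largest Jordan block on the unit circle |
| $L$ | number of triggers |

## 1 Introduction

During the hovering phases of a rendezvous, a chaser must remain in a prescribed region near its target, and its propellant limits how long it can do so. Near a circular orbit, the relative motion is described by the HCW equations [1]. When all forces are known, minimum-fuel impulsive planning is a convex problem with a long history [2] and efficient solvers [3]. When they are not, feedback is needed, and hybrid and event-based laws have been developed for this purpose [4, 5].

Our starting point is the work of Del Carro, Portilla, Seuret and Vazquez [6]. They design a gain and a quadratic trigger for the sampled HCW model with saturated impulses and bounded disturbances. They prove convergence to a neighborhood of the target, and their simulations show fewer firings than model predictive control at a similar fuel cost. They leave the optimization of fuel, alongside the number of firings, as future work. This raises the question studied here: how close to the least possible fuel can any feedback law come, and can a law that fires rarely do as well?

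We compare a controller with the best plan for the disturbance that actually occurs, and allow the controller a larger region. This is competitive analysis with resource augmentation [7]. Three lines of earlier work are close.

- For quadratic or strongly convex costs, constant competitive ratios are known [8, 9, 10]. These costs penalize the state, and the results do not cover pure fuel under a hard state constraint.
- In convex body chasing, the constraint is hard and the cost is a norm. Constant ratios were obtained in [11, 12, 13]. This corresponds to a fully actuated single integrator, which has no drift.
- Causal tracking inside a tube has been studied for a Wiener process with a quadratic velocity cost [14]. Bounds on higher-order total variation have been used for the comparator in online estimation [15], where the learner pays squared error and moves for free.

We show that drift changes the answer. Under the assumptions in the abstract, Theorem 1 gives the optimal ratio $\Theta(N^{(m-1)/L})$, whatever the shape of the region. The exponent falls in steps, each time the controller receives one more diameter of room. Theorem 2 gives the optimal long-run fuel rate for plants with a single nontrivial Jordan block on the unit circle, including HCW. In both cases firing can be limited to any prescribed fraction of the instants, provided the disturbance bound is small enough for that fraction.

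To our knowledge, both the upper and the lower bounds are new. The one substantial external tool is Sellke's chasing theorem [13]. Filtering residuals at successive scales is a classical device, related to Tukey's twicing [16]. The new construction alternates such filters with chasers, so that each stage uses exactly one diameter of margin, up to an arbitrarily small loss.

Section 2 states the problem and Section 3 describes the control law. Section 4 proves the main results, Section 5 applies them to HCW, and Section 6 concludes.

**Notations:** A *signal* is a sequence that vanishes for $k\le0$. Its norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are the sum and the maximum of its pointwise norms over the horizon. A *kernel* is a finitely supported scalar sequence on $k\ge0$. Products involving kernels are convolutions, $1$ is the unit impulse, and $(\Delta p)_k=p_k-p_{k-1}$. The letter $C$ denotes positive constants that may change from line to line. They never depend on the horizon or on the disturbance sequence.

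## 2 Problem statement

### 2.1 Plant with bounded impulses

We consider
$$x_{k+1}=Ax_k+Bu_k+B_ww_k,\qquad x_0=0,\qquad 0\le k<N, \tag{1}$$
with $x_k\in\mathbb R^{n_x}$. An input is *admissible* if all its components lie in $[-\bar u,\bar u]$. A disturbance is *admissible* if $w_k^\top w_k\le\lambda$ for all $k$. As in [6], the fuel is
$$F(u)=\sum_{k}\sum_l|(u_k)_l|.$$

**Assumption 1.** The pairs $(A,B)$ and $(A,B_w)$ are controllable, and $A$ has spectral radius one.

Let $m$ be the size of the largest complex Jordan block of $A$ whose eigenvalue has modulus one. Then $\|A^k\|\le C(1+k)^{m-1}$ for $k\ge0$.

### 2.2 Formulation of the hovering problem

The hovering region is the unit ball of an arbitrary norm $\|\cdot\|$ on $\mathbb R^{n_x}$. The planner's fuel is
$$F^*(w)=\inf\{F(u):\ u\text{ admissible},\ \|x_k\|\le1\text{ for all }k\le N\}.$$

A *controller* chooses $u_k$ as a deterministic function of $x_0,\dots,x_k$. It may know $N$ and have unlimited memory. It is *$\kappa$-admissible* if, for every admissible disturbance, its input is admissible and $\|x_k\|\le\kappa$ for all $k\le N$.

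We ask two questions about $\kappa$-admissible controllers.

- *What ratio?* How small can $c$ be in a guarantee $F(u)\le cF^*(w)$ for all admissible $w$?
- *What budget?* How much fuel must be carried to cover every admissible $w$ with $F^*(w)\le\nu N$?

## 3 Cascaded switching model

### 3.1 Slow coordinates

Write $\mathbb R^{n_x}=E_c\oplus E_s$, where the invariant subspaces $E_c$ and $E_s$ correspond to the eigenvalues on and inside the unit circle. Denote the $E_c$ component of $x$ by $x^c$.

Let $S$ be the semisimple part of $A$ on $E_c$. Its powers $S^k$, $k\in\mathbb Z$, are bounded. The map $Z=I-A^{-1}S$ on $E_c$ is nilpotent of order $m$ and commutes with $S$. For a state signal $x$, put $(\mathcal Rx)_k=x_k-Ax_{k-1}$ and $\hat x_k=S^{-k}x^c_k$. Then
$$(\Delta\hat x)_k-Z\hat x_k=A^{-1}S^{1-k}(\mathcal Rx)_k^c. \tag{2}$$

Fix a Jordan basis of $Z$. It gives a splitting
$$V:=\ker Z=V_1\oplus\dots\oplus V_m,$$
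where $V_i$ is spanned by the eigenvectors of the chains of length $i$. We write $p^{(i)}$ for the $V_i$ component of $p\in V$. The space $V$ carries the $S$-invariant norm
$$|p|=\sup_{k\in\mathbb Z}\|S^kp\|.$$

Let $Y$ send each basis vector to the next one in its chain, away from the eigenvector, and the last one to zero. There is a unique expansion $\hat x=\sum_i\sum_{a=0}^{i-1}Y^a\hat x^{i,a}$ with $\hat x^{i,a}\in V_i$. For a state signal $x$ and a $V$-valued signal $p$, define
$$\mathcal Px=\sum_i\hat x^{i,0},\qquad (\mathcal Lp)_k=S^k\sum_{a=0}^{m-1}Y^a(\Delta^ap)_k,\qquad \mathcal Dp=\sum_i\Delta^ip^{(i)}.$$
Thus $\mathcal P$ extracts the slow coordinates and $\mathcal L$ rebuilds a state from them. We use two measures of effort:
$$J(p)=\sum_i\|\Delta^ip^{(i)}\|_1,\qquad \Lambda_s(p)=\sum_is^{1-i}\|\Delta p^{(i)}\|_1.$$
The first plays the role of fuel. The second is the length of the path $p$ in the norm $\sum_is^{1-i}|p^{(i)}|$, which prices displacements carried out over $s$ steps.

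### 3.2 Components of the controller

*Chaser.* We use the following result.

**Theorem A (Sellke [13]).** *In every $d$-dimensional real normed space there is a deterministic online algorithm with the following property. It starts at $0$ and, on receiving nonempty compact convex sets $K_1,K_2,\dots$, chooses $\hat o_k\in K_k$. Up to any time, the length of its path is at most $d$ times the length of any path $\zeta$ with $\zeta_0=0$ and $\zeta_k\in K_k$.*

The factor $d$ does not depend on the norm, which is essential below.

*Filters.* Fix $\varepsilon\in(0,1)$, and set $\mu=1+\varepsilon$ and $\Gamma=\lceil m2^m/\varepsilon\rceil$. For an integer $s\ge1$, let $\alpha_s$ be the $m$-fold convolution of the uniform probability distribution on $\{0,\dots,s-1\}$. Define
$$Q[s]=\prod_{l=0}^{m-1}(1-\alpha_{s\Gamma^l}),\qquad \phi[s]=1-Q[s].$$

*Firing rule.* Fix an integer $P\ge n_x$. By controllability, there are matrices $G_a$ with $\sum_{a=0}^{n_x-1}A^{n_x-1-a}BG_a=A^{n_x}$. Given a $V$-valued signal $h$, put $v=\mathcal R\mathcal Lh$ and define $u=\mathcal Uh$ by
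$$u_{t+a}=G_a\sum_{t-P<k\le t}A^{t-k}v_k,\qquad t=P,2P,\dots,\quad 0\le a<n_x, \tag{3}$$
with $u_k=0$ at all other instants. The input $u_k$ depends only on $h_1,\dots,h_k$, and it is nonzero at no more than $n_xN/P$ instants.

### 3.3 Control law

Let $d$ be the response of (1) to $w$ with $u=0$. The controller obtains $d_k$ at time $k$ by subtracting the response to its own inputs from $x_k$. Put $y=-\mathcal Pd$.

Given integers $L,\bar s\ge1$ and $\theta\ge2$, define
$$s_j=\bar s\,\theta^{L-j},\qquad \phi_j=\phi[s_j],\qquad Q_j=Q[s_j]\qquad(0\le j\le L).$$
Given a first radius $\rho_1$, define the others by
$$\rho_{j+1}=\mu(\rho_j+\mu)+\mu+\varepsilon. \tag{4}$$

The cascade starts from $y^0=y-\phi_0\Pi y$, where $\Pi$ is a linear map specified below. Stage $j=1,\dots,L$ runs Theorem A on the balls $\{p:|p-y_k^{j-1}|\le\rho_j\}$, in the norm whose path length is $\Lambda_{s_j}$. Call its output $\hat o^j$. The stage then sets
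$$\sigma^j_k=\begin{cases}1,&|y^{j-1}_k-o^j_{k-1}|>\rho_j,\\0,&\text{otherwise,}\end{cases}\qquad o^j_k=o^j_{k-1}+\sigma^j_k(\hat o^j_k-o^j_{k-1}),\qquad y^j=y^{j-1}-\phi_jo^j. \tag{5}$$
Finally, the input is
$$u=\mathcal Uh,\qquad h=y-y^L=\phi_0\Pi y+\sum_{j=1}^L\phi_jo^j. \tag{6}$$

Every operation is causal. The trigger ensures $\|y^{j-1}-o^j\|_\infty\le\rho_j$. The path $o^j$ visits a subsequence of the points of $\hat o^j$, so it is no longer than that path. Theorem A therefore gives
$$\Lambda_{s_j}(o^j)\le n_x\Lambda_{s_j}(\zeta)\quad\text{for every signal }\zeta\text{ with }\|y^{j-1}-\zeta\|_\infty\le\rho_j. \tag{7}$$

We use three tunings, in which $\theta_0$ is a large constant and $\nu\in(0,1)$.

| Tuning | $\Pi$ | $\rho_1$ | $\theta$ |
|---|---|---|---|
| (a) | $0$ | $\mu$ | $\max\{\theta_0,\lceil N^{1/L}\rceil\}$ |
| (b) | norm-one projection onto $V_m$ | $\mu$ | $\max\{\theta_0,\lceil\nu^{-1/(mL)}\rceil\}$ |
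| (c) | norm-one projection onto $V_m$ | $\mu+\mu^2$ | $\max\{\theta_0,\lceil\nu^{-1/(mL+m-1)}\rceil\}$ |

Tunings (b) and (c) are used only when $m\ge2$, $V=V_1\oplus V_m$ and $\dim V_m=1$. The projection then exists by the Hahn–Banach theorem.

## 4 Optimal event-triggered design

### 4.1 Preliminary lemmas

The first two lemmas connect the slow coordinates with the plant. Throughout, $q\in\{1,\infty\}$.

**Lemma 1.** *For every state signal $x$ and every $V$-valued signal $p$:*

1. *$\|\mathcal D\mathcal Px\|_q+\|x-\mathcal L\mathcal Px\|_q\le C\|\mathcal Rx\|_q$.*
2. *$\|\mathcal R\mathcal Lp\|_q\le C\|\mathcal Dp\|_q$, and $\|(\mathcal Lp)_k-S^kp_k\|\le C\max_{k-m<t\le k}|(\Delta p)_t|$.*
3. *For every $\delta>0$ there is an integer $D$ such that $|v|\le(1+\delta)\max_{k-D\le t\le k}\|S^tv\|$ for all $v\in V$ and $k\in\mathbb Z$.*

*Proof.* The coordinates of the left side of (2) are $\Delta\hat x^{i,a}-\hat x^{i,a+1}$ for $a<i-1$, and $\Delta\hat x^{i,i-1}$. Each has $q$-norm at most $C\|\mathcal Rx\|_q$. By induction on $a$, so do $\hat x^{i,a}-\Delta^a\hat x^{i,0}$ and $\Delta^i\hat x^{i,0}$. The $E_s$ component of $x$ is the convolution of $\mathcal Rx$ with a summable matrix sequence. This proves item 1.

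For $x=\mathcal Lp$, the left side of (2) equals $\sum_iY^{i-1}\Delta^ip^{(i)}$, which gives the first bound in item 2. The second follows from the definition of $\mathcal L$.

For item 3, the closure of $\{S^k:k\in\mathbb Z\}$ is a compact group in which the nonnegative powers are dense. Choose $D$ so that $\{S^t:0\le t\le D\}$ is a $\delta$-net in operator norm. Then $|v|\le\max_{0\le t\le D}\|S^tv\|+\delta\|v\|$. Apply this to $S^{k-D}v$, which has the same norm $|\cdot|$ as $v$. $\square$

**Lemma 2.** *Let $z$ be the response of (1) to $u=\mathcal Uh$ with $w=0$. Then*
$$F(u)\le CJ(h),\qquad \|u\|_\infty+\|z-\mathcal Lh\|_\infty\le C\|\mathcal Dh\|_\infty.$$

*Proof.* Formula (3) gives $\|u\|_q\le C\|v\|_q$, where $v=\mathcal R\mathcal Lh$. Also $(\mathcal Lh)_k=\sum_{k'\le k}A^{k-k'}v_{k'}$. From time $t+n_x$ on, the response to the burst starting at $t$ equals the contribution of $v_{t-P+1},\dots,v_t$ to this sum. Hence $z_k-(\mathcal Lh)_k$ involves only the last $2P$ values of $v$, with bounded coefficients. Now use Lemma 1(2). $\square$

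The next lemma lets us pass between fuel and path length in both directions.

**Lemma 3.** *For all integers $s,s'\ge1$ and $0\le a\le m$,*
$$\|\phi[s]\|_1\le\mu,\qquad \|\Delta^a\phi[s]\|_1\le Cs^{-a},\qquad \|Q[s]p\|_q\le Cs^a\|\Delta^ap\|_q. \tag{8}$$
*Consequently,*
$$\|Q[s]\phi[s']\|_1\le Cs/s',\qquad J(\phi[s]p)\le C\Lambda_s(p),\qquad \Lambda_s(Q[s]p)\le CJ(p). \tag{9}$$
*The constants do not depend on $s$ or $s'$.*

*Proof.* We have $\|\alpha_s\|_1=1$ and $\|\Delta^a\alpha_s\|_1\le(2/s)^a$. Also $1-\alpha_s=\Delta\beta_s$, where $\beta_s$ is the tail of the distribution $\alpha_s$, so $\|\beta_s\|_1\le ms$. Using this factorization in $a$ of the factors of $Q[s]$ proves the third bound in (8).

Next, telescoping gives
$$\phi[s]=\sum_{l=0}^{m-1}\alpha_{s\Gamma^l}\prod_{l'<l}(1-\alpha_{s\Gamma^{l'}}),$$
which proves the second bound. The term $l=0$ has norm one. Each term with $l\ge1$ contains the factor $\beta_s\Delta\alpha_{s\Gamma^l}$ and has norm at most $2^lm/\Gamma$. These norms sum to at most $\varepsilon$, proving the first bound.

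The first estimate in (9) follows by combining the factorization of $Q[s]$ with the second bound in (8), for $a=1$. For the other two, apply (8) to $\Delta p^{(i)}$ with $a=i-1$. $\square$

The last lemma expresses the planner's trajectory in slow coordinates.

**Lemma 4.** *There is $\lambda_1>0$ such that the following holds for $\lambda\le\lambda_1$. For every admissible $w$ with $F^*(w)<\infty$, there is a $V$-valued signal $g$ with*
$$\|y-g\|_\infty\le\mu,\qquad J(g)\le CF^*(w).$$

*Proof.* An optimal plan exists by compactness. Write its trajectory as $x^*=d+z^*$, and put $p=\mathcal Px^*$ and $F^*=F^*(w)$. Then
$$\|p\|_\infty\le C,\qquad \|\mathcal Rd\|_\infty\le C\sqrt\lambda,\qquad \|\mathcal Rz^*\|_1\le CF^*.$$

By Lemma 1(1), $x^*-\mathcal Lp$ is the sum of a signal with $\infty$-norm at most $C\sqrt\lambda$ and a signal with $1$-norm at most $CF^*$. Moreover,
$$\Delta p=\Delta\phi[s]\,p+\Delta Q[s]\mathcal Pd+\Delta Q[s]\mathcal Pz^*.$$
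By (8) and Lemma 1(1), the first two terms have $\infty$-norms at most $C/s$ and $Cs^m\sqrt\lambda$. The third has $1$-norm at most $Cs^mF^*$.

Take $D$ from Lemma 1(3) with tolerance $\varepsilon/3$, and let $\delta>0$. Choose $s$ large and then $\lambda_1$ small. By Markov's inequality, $x^*-\mathcal Lp$ and $\Delta p$ have pointwise norm at most $\delta$ outside a set of at most $C_\delta F^*$ instants. Call $k$ *good* if $[k-D-m,k]$ avoids this set. For good $k$ and $k-D\le t\le k$, Lemma 1(2) gives
$$\|S^tp_k\|\le\|x^*_t\|+\|x^*_t-(\mathcal Lp)_t\|+\|(\mathcal Lp)_t-S^tp_t\|+|p_t-p_k|\le1+C(D+1)\delta.$$
Fix $\delta$ so that the right side is at most $1+\varepsilon/3$. Then $|p_k|\le\mu$ at every good instant, and at most $CF^*$ instants are not good.

Set $g_k=y_k+p_k=(\mathcal Pz^*)_k$ at good instants and $g_k=y_k$ at the others. Then $\|y-g\|_\infty\le\mu$ and $\|g-\mathcal Pz^*\|_1\le CF^*$. Since $J(\mathcal Pz^*)\le CF^*$ by Lemma 1(1), we get $J(g)\le CF^*$. $\square$

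### 4.2 Main results

In both theorems, fix $\bar u>0$ and a permitted firing fraction $\varsigma\in(0,1]$. The constants $\lambda_0$ and $C$ may depend on the plant, the norm, $\kappa$, $\bar u$ and $\varsigma$, and $C$ may also depend on $\lambda$. Neither depends on $N$ or $\nu$.

**Theorem 1.** *Let Assumption 1 hold, let $L\ge1$ be an integer, and let $2L-1<\kappa<2L+1$. There is $\lambda_0>0$ such that, for every $\lambda\in(0,\lambda_0]$, the following statements hold.*

*C1) For every $N$, the law (5)–(6), with tuning (a) and suitable constants, is $\kappa$-admissible and fires at no more than $\varsigma N$ instants. For every admissible $w$, it satisfies*
$$F(u)\le CN^{(m-1)/L}F^*(w).$$

*C2) For every $N\ge C$ and every $\kappa$-admissible controller, there is an admissible $w$ with $F(u)>0$ and*
$$F(u)\ge C^{-1}N^{(m-1)/L}F^*(w).$$

The next theorem shows that the loss persists when the planner's total fuel is large.

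**Theorem 2.** *Let Assumption 1 hold, and suppose that exactly one Jordan block on the unit circle has size greater than one. For noninteger $\kappa>1$, define the integer $L\ge1$ and the exponent $\gamma$ by*
$$\gamma=\frac{m-1}{mL}\quad\text{if }2L-1<\kappa<2L,\qquad \gamma=\frac{m-1}{mL+m-1}\quad\text{if }2L<\kappa<2L+1.$$
*There is $\lambda_0>0$ such that, for every $\lambda\in(0,\lambda_0]$ and every $\nu\in(0,1)$, the following statements hold.*

*C3) Use the law (5)–(6) with suitable constants, and with tuning (b) in the first case or (c) in the second. This law does not depend on $N$. For every $N$, it is $\kappa$-admissible and fires at no more than $\varsigma N$ instants. For every admissible $w$, it satisfies*
$$F(u)\le C\nu^{-\gamma}\big(F^*(w)+\nu N\big).$$

*C4) For every $N\ge C/\nu$ and every $\kappa$-admissible controller, there is an admissible $w$ with*
$$F^*(w)\le\nu N,\qquad F(u)\ge C^{-1}\nu^{1-\gamma}N.$$

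*Proof of Theorems 1 and 2.* Steps 1 and 2 prove C1 and C3. Steps 3 to 5 construct disturbances that prove C2 and C4.

***Step 1: Admissibility.*** Take $P=\lceil n_x/\varsigma\rceil$, which gives the bound on firings. By (4), as $\varepsilon\to0$ the number $\mu\rho_L$ tends to $2L-1$ in tunings (a) and (b), and to $2L$ in tuning (c). Fix $\varepsilon$ so that $\mu\rho_L<\kappa$. In this step, $C$ is independent of $\bar s$, $\theta$ and $\lambda$.

Put $a^j=y^{j-1}-o^j$, so that $\|a^j\|_\infty\le\rho_j$. For any signal $b$, (5) gives
$$y^j-b=\phi_j(a^j-b)+Q_j(y^{j-1}-b).$$
Iterating this identity yields
$$y^j-b=\phi_j(a^j-b)+Q_j\cdots Q_1(y^0-b)+E^j,\qquad E^j=\sum_{l=1}^{j-1}Q_j\cdots Q_{l+1}\phi_l(a^l-b). \tag{10}$$
Each term of $E^j$ contains the factor $Q_j\phi_l$ with $l<j$. By (9), $\|E^j\|_\infty\le C/\theta$ whenever $\|b\|_\infty\le\mu$.

Take $b=0$ and $j=L$. Lemma 1(1) gives $\|\mathcal Dy\|_\infty\le C\sqrt\lambda$, and hence $\|\Delta^my^0\|_\infty\le C\sqrt\lambda$. Put $\omega=1/\bar s+1/\theta+\bar s^m\sqrt\lambda$. From (8) and (10),
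$$\|y^L\|_\infty\le\mu\rho_L+C\omega,\qquad \|\Delta y^L\|_\infty\le C\omega.$$
Since $h=y-y^L$, it follows that $\|\mathcal Dh\|_\infty\le C\omega$.

By Lemma 1(1), $d$ differs from $-\mathcal Ly$ by at most $C\omega$. By Lemma 2, the response to $u$ differs from $\mathcal Lh$ by at most $C\omega$. Thus $x$ differs from $-\mathcal Ly^L$ by at most $C\omega$. Lemmas 1(2) and 2 now give
$$\|x\|_\infty\le\mu\rho_L+C\omega,\qquad \|u\|_\infty\le C\omega.$$
Choose $\bar s$ and $\theta_0$ large, and then $\lambda_0\le\lambda_1$ small. The law is then $\kappa$-admissible.

***Step 2: Fuel of the cascade.*** We may assume $F^*(w)<\infty$. Take $g$ from Lemma 4 and put
$$b=y-g,\qquad \zeta^0=g-\phi_0\Pi g,\qquad \zeta^j=Q_j\cdots Q_1\zeta^0.$$
Then $\|b\|_\infty\le\mu$ and
$$y^0-b=\zeta^0-\phi_0\Pi b. \tag{11}$$

We first show that
$$\Lambda_{s_j}(\zeta^j)\le CJ(g)\qquad(0\le j<L). \tag{12}$$
Since $J(\Pi g)\le\|\Delta^mg\|_1\le CJ(g)$, we have $J(\zeta^0)\le CJ(g)$. For $j\ge1$, (12) therefore follows from the last bound in (9).

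For $j=0$ in tuning (a), we have $\zeta^0=g$ and $s_0\ge N$. Repeated use of $\|p\|_1\le N\|\Delta p\|_1$ gives $\Lambda_{s_0}(g)\le J(g)$. In tunings (b) and (c), write
$$\zeta^0=(I-\Pi)g^{(1)}+Q_0\Pi g.$$
The first term has $\Lambda_{s_0}$-length at most $C\|\Delta g^{(1)}\|_1$, and (9) handles the second. This proves (12).

Next, insert (11) into (10). For $1\le j<L$,
$$y^j-\zeta^j=b+\phi_j(a^j-b)+E^j-Q_j\cdots Q_1\phi_0\Pi b.$$
The last two terms have $\infty$-norm at most $C/\theta$. After increasing $\theta_0$, we obtain
$$\|y^j-\zeta^j\|_\infty\le\mu+\mu(\rho_j+\mu)+\varepsilon=\rho_{j+1}.$$
Hence $\zeta^j$ may be used in (7) for stage $j+1$. In tunings (a) and (c), (11) shows that $\zeta^0$ may be used for stage 1.

For each stage $j$ covered so far, (9), (7) and (12) give
$$J(\phi_jo^j)\le C\Lambda_{s_j}(o^j)\le C\Lambda_{s_j}(\zeta^{j-1})\le C\theta^{m-1}\Lambda_{s_{j-1}}(\zeta^{j-1})\le C\theta^{m-1}J(g). \tag{13}$$
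Every stage is compared directly with $g$, so the losses of the stages add and do not multiply.

It remains to treat the terms involving $\Pi$. Since $\Pi b$ is bounded and takes values in $V_m$, (8) gives
$$J(\phi_0\Pi b)+\Lambda_{s_0}(\phi_0\Pi b)\le CNs_0^{-m}.$$
It follows that $J(\phi_0\Pi y)\le C(J(g)+Ns_0^{-m})$. For stage 1 in tuning (b), use the path $y^0-b$ in (7). By (11) and (12), its $\Lambda_{s_0}$-length is at most $C(J(g)+Ns_0^{-m})$, and this quantity replaces $J(g)$ in (13).

Summing the terms of (6), and applying Lemmas 2 and 4, yields
$$F(u)\le C\theta^{m-1}\cdot\begin{cases}F^*(w)&\text{in tuning (a)},\\ F^*(w)+N\theta^{-mL}&\text{in tuning (b)},\\ F^*(w)+N\theta^{-(mL+m-1)}&\text{in tuning (c)}.\end{cases}$$
The values of $\theta$ in Section 3.3 give C1 and C3.

***Step 3: A family of disturbances.*** Fix $\lambda>0$ and a $\kappa$-admissible controller. We again write $s_j=\bar s\theta^{L-j}$, with new values of $\bar s$ and $\theta\ge2$.

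Put $a_0=0$ in the case $2L-1<\kappa<2L$ of Theorem 2. Put $a_0=1$ in its other case and in Theorem 1. Then $2L+a_0>\kappa$. Choose $\tau\in(0,1)$ with $\tau^2(2L+a_0)>\kappa$, and $e\in V_m$ with $|e|=1$.

Let $\eta$ and $\xi$ be scalar signals satisfying
$$\|\eta-\xi\|_\infty\le1,\qquad \|\Delta\eta\|_\infty+\|\Delta\xi\|_\infty\le C/\bar s. \tag{14}$$
Let $\mathcal U_w$ be the rule (3) for the pair $(A,B_w)$, and set
$$w=\mathcal U_w(\tau\eta e),\qquad u^*=-\mathcal U(\tau\xi e).$$
By Lemmas 1(2) and 2, both $w$ and $u^*$ have $\infty$-norm at most $C/\bar s$. The state they produce has norm at most $\tau+C/\bar s$. For large $\bar s$, therefore, $w$ is admissible and $u^*$ is a feasible plan. The same lemmas give
$$F^*(w)\le C\|\Delta^m\xi\|_1,\qquad \|d_k-\tau\eta_kS^ke\|\le C/\bar s. \tag{15}$$
The controller's input $u_k$ depends only on $\eta_1,\dots,\eta_{k-1}$.

Fix a smooth nondecreasing function $\chi$ that equals $0$ on $(-\infty,1/4]$ and $1$ on $[1/2,\infty)$. A *ramp* of height $a$ and duration $s$, starting at $t$, is the sequence $a\chi((k-t)/s)$. Its increments are at most $C|a|/s$, and its $m$-th difference has $1$-norm at most $C|a|s^{1-m}$.

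We build $\eta$ from consecutive *rounds* of length $3s_0$. A round has a sign and a last stage $j\in\{0,\dots,L\}$. With positive sign, it consists of the following consecutive ramps:

- stage $0$, of height $a_0$ and duration $s_0$;
- stages $l=1,\dots,j$, of height $2$ and duration $s_l$;
- a return to zero, of duration $s_0$.

The signal then rests at zero. These ramps fit in the round because $\sum_ls_l\le2s_0$. A negative round is the negative of a positive one.

The planner's signal $\xi$ runs ahead of $\eta$. If $j=0$, take $\xi=0$ during the round. If $j\ge1$, let $\xi$ rise by $a_0+1$ in stage $0$ and by $2$ in each of the stages $1,\dots,j-1$. It rests during stage $j$ and returns to zero together with $\eta$. The difference $\xi-\eta$ goes from $0$ to $1$, stays there, falls to $-1$ in stage $j$, and returns to $0$. Thus (14) holds.

The planner never performs the fastest ramp of the round. By (15), $F^*(w)$ is at most the sum over the rounds of
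$$f^*=\begin{cases}C_1s_{j-1}^{1-m},&j\ge1,\\0,&j=0,\end{cases} \tag{16}$$
for a constant $C_1$.

***Step 4: Cost of one round to the controller.*** Fix the earlier rounds. Consider the two continuations in which the next round has sign $+$ or $-$ and last stage $L$, after which $\eta$ stays at zero. Denote the corresponding inputs and free responses by $u^\pm$ and $d^\pm$.

For large $\bar s$, Lemma 1(3) provides an instant $t$ in the second half of stage $L$ with $\|S^te\|\ge\tau$. At that instant $\eta_t=\pm(2L+a_0)$. By (15),
$$\|d_t^+-d_t^-\|\ge2\tau^2(2L+a_0)-C/\bar s\ge2\kappa+\delta$$
for a fixed $\delta>0$, once $\bar s$ is large enough. We now fix $\bar s$, independently of $\theta$ and $N$.

Both states at time $t$ have norm at most $\kappa$. The responses to $u^+$ and $u^-$ must therefore differ by at least $\delta$. The two inputs agree before stage $1-a_0$. An input in stage $j$ precedes $t$ by at most $2s_j$ steps. If $F_j^\pm$ is the fuel spent in stage $j$, the bound on $\|A^k\|$ gives
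$$\delta\le C\sum_{j=1-a_0}^Ls_j^{m-1}(F_j^++F_j^-).$$
So there are a sign and a stage $j\ge1-a_0$ with $F_j^\pm\ge C^{-1}s_j^{1-m}$.

Choose that sign for the round, and make $j$ its last stage. By causality, neither this truncation nor the later rounds change the fuel spent in stage $j$. The controller's fuel $f$ in the round therefore satisfies
$$f\ge C^{-1}\theta^{m-1}f^*,\qquad f\ge C^{-1}s_{1-a_0}^{1-m}>0. \tag{17}$$

***Step 5: Choice of scales.*** For C2, take $\theta=\lfloor(N/(3\bar s))^{1/L}\rfloor$, which is at least $2$ for large $N$. One round fits in the horizon, and (17) proves the claim.

For C4, take $\theta=\lceil\nu^{-\gamma/(m-1)}\rceil$. The ratio $s_{1-a_0}^{1-m}/s_0$ is a constant multiple of $\theta^{m-1-mL}$ when $a_0=0$, and of $\theta^{-mL}$ when $a_0=1$. In both cases it is comparable to $\nu^{1-\gamma}$. Thus (17) becomes
$$f\ge C^{-1}\nu^{-\gamma}f^*,\qquad f\ge C^{-1}\nu^{1-\gamma}s_0. \tag{18}$$

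For $N\ge C/\nu$ with $C$ large, we have $3s_0\le N$ and $C_1\le\nu N/2$. Add rounds until their values $f^*$ sum to at least $\nu N/2$, or until no further round fits. By (16), $F^*(w)\le\nu N$. In the first case, the first bound in (18) proves C4. In the second case, there are at least $N/(6s_0)$ rounds, and the second bound proves C4. $\square$

### 4.3 Discussion of the theorems

The steps in the exponent have a geometric cause. By moving to one edge of its region in advance, the planner can absorb a fast displacement of one diameter for free. A controller must either react at the faster speed or give up one diameter of margin. With room for $L$ such decisions, the time scales between $1$ and $N$ are divided into $L$ ratios of size $N^{1/L}$. Making a displacement faster by that ratio multiplies its fuel cost by $N^{(m-1)/L}$.

**Remark 1 (Preview).** The lower bounds remain valid if the controller is told the disturbance $H$ steps ahead, for any fixed $H$. Each ramp is constant during its first quarter, so it suffices to take $\bar s\ge4H$ in Steps 3 to 5. They therefore apply to predictive controllers with perfect forecasts over a fixed window. These steps also work for every $\lambda>0$, and C4 holds for every plant satisfying Assumption 1 with $m\ge2$.

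**Remark 2 (Conic triggers).** Suppose a law $u=\mathrm{sat}(\sigma(x)Kx)$ with a conic trigger, as in [6], fires for some admissible $w$. Scaling $w$ down leaves its first firing time unchanged, while $F^*(w)$ eventually becomes zero. Such a law has no finite ratio for our benchmark, which differs from the regulation objective for which it was designed.

**Remark 3 (Other spectral radii).** If the spectral radius is below one, no control is needed for small $\lambda$.

If it equals $\varrho>1$ and both pairs are controllable, the ratio is at least $C^{-1}\varrho^N$ for every $\kappa$ and large $N$. To see this, take a small real $v\ne0$ in the span of the eigenvectors whose eigenvalues have modulus $\varrho$. Fix $D$ with $\|A^Dv\|\ge\kappa+1$, and let a disturbance lasting $n_x$ steps produce $d_{N-D}=v$. A controller with a finite ratio is idle until this disturbance begins, so it must then spend a constant amount. The planner cancels $v$ with a burst of size $O(\varrho^{-N})$ in the first $n_x$ steps, and its state stays $O(\|v\|)$.

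## 5 Application to spacecraft hovering

With mean motion $n$, the HCW equations are
$$\ddot r_x-2n\dot r_y-3n^2r_x=w_x,\qquad \ddot r_y+2n\dot r_x=w_y,\qquad \ddot r_z+n^2r_z=w_z.$$
Write them as $\dot x=A_cx+B_cw$, with $x=(r,\dot r)$ and $B_c=[\,0\ \ I\,]^\top$. Following [6], apply velocity impulses every $T$ seconds and hold the disturbance constant between samples. This gives (1) with
$$A=e^{A_cT},\qquad B=AB_c,\qquad B_w=\int_0^Te^{A_ct}\,dt\;B_c.$$

**Corollary 1.** *Let $0<nT<\pi$, and let the hovering region be any convex body in $\mathbb R^6$ that is symmetric about the origin. Fix $\bar u>0$, $\varsigma\in(0,1]$ and $\kappa>1$. For every sufficiently small $\lambda>0$:*

1. *If $2L-1<\kappa<2L+1$, the optimal fuel ratio over $N$ steps is $\Theta(N^{1/L})$.*
2. *If $\kappa$ is not an integer, $0<\nu<1$ and $N\ge C/\nu$, the least fuel budget that covers all admissible disturbances with $F^*(w)\le\nu N$ is $\Theta(\nu^{1-1/\lceil\kappa\rceil}N)$.*

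*Both orders are attained while firing at no more than $\varsigma N$ instants.*

*Proof.* The in-plane and out-of-plane characteristic polynomials of $A_c$ are $s^2(s^2+n^2)$ and $s^2+n^2$. The kernel of $A_c$ is the $r_y$ axis. So zero has one Jordan block of size two, and $\pm\mathrm in$ are semisimple.

Since $1$ and $e^{\pm\mathrm inT}$ are distinct, $A$ has the same block sizes and the same left eigenvectors as $A_c$. The matrix $[\,B_c\ \ A_cB_c\,]$ has rank six. Also $\int_0^Te^{st}dt\ne0$ for $s\in\{0,\pm\mathrm in\}$. The Hautus test then shows that $(A,B)$ and $(A,B_w)$ are controllable. Theorems 1 and 2 apply with $m=2$, for which $\gamma=1/\lceil\kappa\rceil$. $\square$

The first ranges are as follows.

| Enlargement | Optimal ratio over $N$ steps | Optimal fuel per step, for planner's rate $\nu$ |
|---|---|---|
| $1<\kappa<2$ | $N$ | $\nu^{1/2}$ |
| $2<\kappa<3$ | $N$ | $\nu^{2/3}$ |
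| $3<\kappa<4$ | $N^{1/2}$ | $\nu^{3/4}$ |
| $4<\kappa<5$ | $N^{1/2}$ | $\nu^{4/5}$ |
| $5<\kappa<6$ | $N^{1/3}$ | $\nu^{5/6}$ |

The growth of the ratio comes entirely from along-track drift. The out-of-plane subsystem has $m=1$, so Theorem 1 gives it a bounded ratio for every $\kappa>1$ and sufficiently small $\lambda$.

## 6 Conclusions

For controllable linear plants with spectral radius one and small disturbances, the order of the fuel lost to causality is determined by the largest Jordan block on the unit circle and by the enlargement of the region. For HCW hovering, the ratio grows without bound at every fixed enlargement. A cascade of event triggers attains the optimal order while respecting saturation and a prescribed firing fraction.

The results concern orders of growth, with exact state measurements and constraints imposed at sampling instants. We have not optimized the constants or the permitted disturbance level, and we report no simulations. Unlike the law of [6], the cascade requires online optimization. The exact orders at the threshold values of $\kappa$ remain open, namely the odd integers in Theorem 1 (for $m\ge2$) and the integers in Theorem 2. The long-run exponent for plants with several nontrivial Jordan blocks is also open.
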